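# EMPIRICAL METASTATES AND SUPERSTATES IN THE UNCONDITIONED HOPFIELD MODEL AT SMALL LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model at inverse temperature $\beta>1$, with no field and no conditioning. The number of patterns $M(N)$ grows regularly to infinity, and $\alpha=\lim M(N)/N$ is zero or sufficiently small, depending on $\beta$. We identify the Aizenman–Wehr metastate. We prove that the empirical metastate, taken along all volumes, converges to it almost surely if and only if $\ln M(N)/\ln\ln N\to\infty$. Otherwise it converges in probability but almost surely has no limit. For $M=\lfloor\alpha N\rfloor$ with small $\alpha>0$ we also find the finite dimensional distributions of the superstate. It lives on the volume scale $N/\ln N$ and follows the leader of a Brown–Resnick particle system, at a speed given by the replica symmetric solution.

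## 1. Introduction

The finite volume Gibbs measures of a disordered system often fail to converge for a fixed realization of the disorder. Two substitutes for the missing limit are in use. Aizenman and Wehr [AW] take the limit in law, jointly with the disorder. Newman and Stein [NS] keep the disorder fixed and record how often each state occurs as the volume grows. The two constructions agree along sufficiently sparse sequences of volumes, and it was expected that sparseness is often unnecessary.

Solvable mean field models have mostly gone against this expectation. Külske [K1,K2] found that in the random field Curie–Weiss model, and in the Hopfield model [Ho] with a fixed number of patterns, the empirical metastate converges in law but not almost surely. For related examples see [BEN,KK].

Less is known when the number of patterns grows. For $M=\alpha N$, Bovier and Gayrard [BG3] constructed the Aizenman–Wehr metastate of the measure *conditioned* on one pattern, in terms of the replica symmetric solution [AGS,PST,T1]. They also introduced the superstate, which treats the volume as a time parameter. They left the unconditioned metastate undetermined. The work closest to ours is that of Bovier and Mason [BM]. For $M\to\infty$ with $M^2\ln M/N\to0$, they showed by means of order statistics that in a given large volume one pair of states carries nearly all the unconditioned measure. The recent determination of the limiting free energy [ABC] does not bear on this competition, in which all patterns are tied to leading order.

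We ask whether a large supply of patterns can restore almost sure convergence, and how many are needed.

Let $\xi_i^\nu$, $i,\nu\in\mathbb N$, be independent symmetric signs. We call $\xi_i=(\xi_i^\nu)_\nu$ the *row* of site $i$. The Gibbs measure in volume $n$ is
$$\mu_n(\sigma)\propto\exp\Big(\frac\beta{2n}\sum_{\nu\le M(n)}\Big(\sum_{i\le n}\xi_i^\nu\sigma_i\Big)^2\Big).\tag{1.1}$$
We extend it to $\mathcal S=\{-1,1\}^{\mathbb N}$ by independent uniform spins. The empirical metastate is
$$\kappa_N^{em}=\frac1N\sum_{n\le N}\delta_{\mu_n}.$$
By regular growth we mean the following condition.

**(G)** $M(n)=\lfloor\mathsf M(n)\rfloor$, where $\mathsf M(n)\to\infty$ and, for large $n$, $\mathsf M(n)$ is non-decreasing and $\mathsf M(n)/n$ is non-increasing.

Examples are $\alpha n$, $n^\gamma$ with $0<\gamma<1$, and positive powers of $\ln n$. We put $\alpha=\lim M(n)/n$.

Let $m^*$ be the positive solution of $m=\tanh\beta m$, and let $g$ be a standard Gaussian variable. For small $\alpha\ge0$ the equations
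$$m=\mathbb E\tanh\beta(m+\sqrt{\alpha r}\,g),\quad q=\mathbb E\tanh^2\beta(m+\sqrt{\alpha r}\,g),\quad r=\frac q{(1-\beta+\beta q)^2}\tag{1.2}$$
have exactly one solution with $(m,\alpha r)$ near $(m^*,0)$; see Section 7. For a sequence $h=(h_i)$ set
$$\pi_h(\sigma)=\prod_i\frac{e^{\beta h_i\sigma_i}}{2\cosh\beta h_i},\qquad\bar\pi_h=\tfrac12(\pi_h+\pi_{-h}).$$
Let $\kappa$ be the law of $\bar\pi_h$ when $h_i=m\eta_i+\sqrt{\alpha r}\,g_i$, with independent symmetric signs $\eta_i$ and standard Gaussians $g_i$.

**Theorem 1.1:** *For every $\beta>1$ there is $\alpha_0>0$ such that the following holds under (G) if $\alpha\le\alpha_0$.*

*(i) The Aizenman–Wehr metastate exists and equals $\kappa$ for almost all $\xi$. Moreover $\kappa^{em}_N\to\kappa$ in probability.*

*(ii) If $\ln M(N)/\ln\ln N\to\infty$, then $\kappa^{em}_N\to\kappa$ almost surely.*

*(iii) If $\liminf\ln M(N)/\ln\ln N<\infty$, then almost surely $\kappa_N^{em}$ does not converge.*

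The mechanism is that the dominant pattern is replaced more often when it has more competitors. At positive load we can describe the replacements exactly. Let $E_1>E_2>\dots$ be a Poisson process of intensity $e^{-x}dx$. Let $B_1,B_2,\dots$ be standard Brownian motions and let $\Pi_1,\Pi_2,\dots$ have law $\kappa$. We take all these objects independent of each other and of $\xi$, and put
$$J(t)=\operatorname{argmax}_j\big(E_j+B_j(t)-t/2\big).\tag{1.3}$$
At each fixed time the particles again form a Poisson process of intensity $e^{-x}dx$ [BR], so $J(t)$ is almost surely well defined.

**Theorem 1.2:** *Let $\beta>1$ and $M(n)=\lfloor\alpha n\rfloor$ with $0<\alpha\le\alpha_0$. Set*
$$v=\operatorname{Var}\ln\cosh\beta(m+\sqrt{\alpha r}\,g),\qquad\tau=\frac12\cdot\frac{2v-\alpha\beta^2qr}{2v+\alpha\beta^2qr},\qquad n(t)=N+\Big\lfloor\frac{\tau tN}{\ln N}\Big\rfloor .$$
*Then $\tau>0$, and for any $t_1,\dots,t_k\ge0$, as $N\to\infty$,*
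$$(\xi,\mu_{n(t_1)},\dots,\mu_{n(t_k)})\to(\xi,\Pi_{J(t_1)},\dots,\Pi_{J(t_k)})\quad\text{in law.}$$

**Remark:** The state changes within volume increments that are $o(N)$. So the process $t\mapsto\mu_{\lfloor tN\rfloor}$, interpolated as in [BG3], is not tight in the space of continuous paths. One has $\tau\to1/6$ as $\alpha\downarrow0$. We make no attempt to find the best $\alpha_0$.

Section 2 fixes the notions of convergence and solves a Gaussian version of the problem. Sections 3 and 4 contain preliminary estimates. Section 5 compares the Hopfield model with the Gaussian one, with errors that are negative powers of $M$ however slowly $M$ grows. The theorems are proven in Section 6. The computation of certain limiting parameters is postponed to Section 7.

## 2. Notions of convergence and a Gaussian model.

**Metastates.** All spaces of measures carry the weak topology. The Aizenman–Wehr metastate is the conditional law, given $\xi$, of the second component in the limiting law of $(\xi,\mu_N)$. Thus the first claim of Theorem 1.1 is that this limiting law is $\mathbb P\otimes\kappa$.

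A *test function* is a polynomial $f(\mu)$ in the probabilities that $\mu$ assigns to the values of $(\sigma_1,\dots,\sigma_K)$, for some $K$, normalized so that $|f|\le1$. By the Stone–Weierstrass theorem, countably many test functions determine convergence of metastates. The function $\hat f(h)=f(\bar\pi_h)$ on $\mathbb R^K$ has bounded derivatives of all orders.

**Conventions.** From now on $N$ is large, $M=M(N)$, and volumes $n,n',n_j$ lie in $[N,2N]$. By (G), $M\le M(n)\le3M$. Constants $c,C>0$ do not depend on $N$ or on these volumes. For $\delta\in(0,1/4)$ we write
$$W_N=\{N+1,\dots,N+\lceil\delta N\rceil\}.$$

**The Gaussian model.** Let $(G^a_n)_n$, $a\in\mathbb N$, be independent copies of a centered Gaussian process with unit variances and correlations $\Gamma(n,n')$. The *leader* $\hat a_n$ is the index $a\le M(n)$ that maximizes $G^a_n$.

**Lemma 2.1:** *Assume $\Gamma(n,n')\le\sqrt{n/n'}$ for $n\le n'$. For each $\delta\in(0,1/4)$ there is $\theta\in(0,1)$ with the following property. Let $k=\lfloor\theta\ln M\rfloor$, and let $n_1<\dots<n_k$ have spacings at least $\delta N/(2k)$. Then, with probability at least $1-2e^{-\delta k/2}$, the $\hat a_{n_j}$ take at least $(1-2\delta)k$ different values.*

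**Proof:** Choose $u$ with $p:=\mathbb P[g>u]=4/(\delta M)$. Then $u^2\ge\ln M\ge k/\theta$. For $j<l$ the correlation $\Gamma=\Gamma(n_j,n_l)$ satisfies $1-\Gamma\ge\delta(l-j)/(8k)$. Since $e^{x^2/2}\mathbb P[g>x]$ decreases in $x$,
$$\mathbb P[G^a_{n_j}>u,\ G^a_{n_l}>u]\le\mathbb P\Big[g>u\sqrt{\tfrac2{1+\Gamma}}\Big]\le pe^{-u^2(1-\Gamma)/4}\le p\zeta^{\,l-j},\tag{2.1}$$
where $\zeta=e^{-\delta/(32\theta)}$.

Let $D_a$ be the diameter of $\{j:G^a_{n_j}>u\}$, with $D_a=0$ if this set is empty. By (2.1), $\mathbb P[D_a=d]\le kp\zeta^d$ for $d\ge1$. For small $\theta$ this gives
$$\mathbb E\exp\sum_{a\le3M}D_a\le\exp\Big(\frac{12k}\delta\sum_{d\ge1}(e\zeta)^d\Big)\le e^{\delta k/2}.$$
So $\sum_aD_a\le\delta k$ except with probability $e^{-\delta k/2}$.

Call $j$ *empty* if $G^a_{n_j}\le u$ for all $a\le M$. For $S\subset\{1,\dots,k\}$ and small $\theta$, (2.1) and Bonferroni's inequality give $\mathbb P[\max_{j\in S}G^a_{n_j}>u]\ge|S|p/2$. Hence all of $S$ is empty with probability at most $e^{-2|S|/\delta}$. So more than $\delta k$ indices are empty with probability at most $2^ke^{-2k}\le e^{-k}$.

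At a non-empty index the leader exceeds $u$, and $a$ exceeds $u$ at no more than $D_a+1$ indices. The claim follows. ♦

**Lemma 2.2:** *Assume $\Gamma(n,n')\ge(n/n')^{3/2}-o(1)$ for $n\le n'$. For each $b>0$ there is $\delta\in(0,1/4)$ such that, for any $k\le3\ln M$ and $n_1,\dots,n_k\in W_N$,*
$$\mathbb P[\hat a_{n_1}=\dots=\hat a_{n_k}]\ge M^{-b/2}.$$

**Proof:** Let $u=\sqrt{2\ln M}$. Choose $\gamma>0$ with $(1+3\gamma)^2<1+b/2$. Then choose $\delta$ so that $(1+3\gamma)\Gamma(N,n)\ge1+2\gamma$ on $W_N$.

Fix $a\le M$ and condition on $G^a_N>(1+3\gamma)u$. Some $G^a_{n_j}$ is at most $(1+\gamma)u$ with probability at most $ke^{-\gamma^2u^2/2}$. Some $G^{a'}_{n_j}$ with $a'\ne a$, $a'\le3M$, exceeds $(1+\gamma)u$ with probability at most $3Mke^{-(1+\gamma)^2u^2/2}$. Both bounds tend to zero, and outside these two events $a$ leads at every $n_j$. Summing over $a$ gives the lower bound $\frac M2\mathbb P[g>(1+3\gamma)u]\ge M^{-b/2}$. ♦

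These two lemmata suggest the threshold in Theorem 1.1. An atypical window has a probability that is a small negative power of $M$, and there are of order $\ln N$ windows below $N$.

The next lemma is a form of the limit theorems of [BR,HR].

**Lemma 2.3:** *Let $0=t_0<\dots<t_k$. Assume $n_j/N\to1$ and $4\ln M\,(1-\Gamma(n_j,n_l))\to|t_j-t_l|$. Then the partition of $\{0,\dots,k\}$ according to the values of $\hat a_{n_j}$ converges in law to the partition according to the values of $J(t_j)$.*

**Proof:** Each leader is uniformly distributed and $M(n_j)/M\to1$, so we may discard the indices $a>M$. Let $\mathbb P[g>u]=1/M$, so that $u^2\sim2\ln M$, and put $Y^a_j=u(G^a_{n_j}-u)$.

The largest of the $Y_0^a$ converge jointly to $E_1,E_2,\dots$. Given $Y^a_0=x$, the vector $(Y^a_j-x)_j$ is Gaussian. Its means tend to $-t_j/2$, locally uniformly in $x$, and its covariances tend to $t_j\wedge t_l$. So for every $L$, the trajectories of the $L$ particles that are highest at time $t_0$ converge to those in (1.3), among which there are almost surely no ties.

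Exchanging the roles of $0$ and $j$ in this computation shows that the position at time $t_0$ of the leader at time $t_j$ is tight. Its rank at time $t_0$ is therefore tight, and we may let $L\to\infty$. ♦

## 3. Localization and convexity.

The measure $\mu_n$ is the $\sigma$-marginal of the measure on pairs $(\sigma,z)$, $z\in\mathbb R^{M(n)}$, with density proportional to
$$\exp\Big(-\frac{\beta n}2\|z\|^2+\beta\sum_{i\le n}\sigma_i(\xi_i,z)\Big).$$
Rows are always truncated to the dimension at hand. The $z$-marginal has density proportional to $e^{-\beta n\Phi}$, where
$$\Phi(z)=\frac{\|z\|^2}2-\frac1{\beta n}\sum_{i\le n}\ell\big((\xi_i,z)\big),\qquad\ell(t)=\ln\cosh\beta t .$$
Let $B^a_\rho$ be the ball of radius $\rho$ about $m^*e^a$, where $e^a$ is the $a$-th unit vector. The following is a qualitative form of results of [BG1,BG2]. We include a proof because we need it uniformly in $M$.

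**Proposition 3.1:** *Let $\beta>1$. For every small enough $\rho$ there are $\alpha_0,c>0$ such that, if $n$ is large and $M(n)\le2\alpha_0n$, then with probability at least $1-e^{-cn}$:*

*(i) $\nabla^2\Phi\ge c$ on every $B^a_\rho$;*

*(ii) the integral of $e^{-\beta n\Phi}$ outside $\bigcup_a\pm B^a_{\rho/2}$ is at most $e^{-cn}\min_a\int_{B_\rho^a}e^{-\beta n\Phi}$.*

**Proof:** For a set $S$ of sites let $A_S=\sum_{i\in S}\xi_i\xi_i^t$. By [V, Theorem 4.6.1],
$$\big\|A_S-|S|\big\|\le C\big(\sqrt{|S|(M(n)+t)}+M(n)+t\big)$$
with probability at least $1-2e^{-t}$. Since $\beta(1-m^{*2})<1$, we can fix $\theta\in(0,m^*)$ with
$$\beta(1+\theta)\cosh^{-2}\beta(m^*-\theta)+\beta\theta<1.$$
For small $\delta$ and $\alpha_0$, a union bound shows that, up to an exponentially small probability, $\|A_{\{1,\dots,n\}}\|\le(1+\theta)n$ and $\|A_S\|\le\theta n$ for all $S\subset\{1,\dots,n\}$ with $|S|\le\delta n$.

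For $z\in B^a_\rho$, at most $2n\rho^2/\theta^2$ sites then have $|(\xi_i,z)|<m^*-\theta$. Separating these sites in
$$\nabla^2\Phi=1-\frac\beta n\sum_i\cosh^{-2}\big(\beta(\xi_i,z)\big)\,\xi_i\xi_i^t$$
gives (i) as soon as $2\rho^2\le\delta\theta^2$.

For (ii), let $Z=(\xi_1,z)$ and $\varphi(t)=t^2/2-\ell(t)/\beta$. Then $\mathbb E\Phi(z)=\mathbb E\varphi(Z)$, and $\varphi$ takes its negative minimum exactly at $\pm m^*$. We have
$$\mathbb E(Z^2-m^{*2})^2=(\|z\|^2-m^{*2})^2+2(\|z\|^4-\|z\|_4^4).$$
Outside the balls $\pm B^a_{\rho/2}$ this is bounded below, uniformly in the dimension. For such $z$ with $\|z\|\le6$, the Paley–Zygmund inequality gives $\mathbb E\Phi(z)\ge\varphi(m^*)+c'$, where $0<c'=c'(\beta,\rho)\le|\varphi(m^*)|$.

On $\{\|z\|\le6\}$ the functions $\Phi$ and $\mathbb E\Phi$ are $8$-Lipschitz, and $\Phi(z)-\mathbb E\Phi(z)$ is an average of independent, uniformly subgaussian variables. A net of cardinality $e^{CM(n)}$ shows that $|\Phi-\mathbb E\Phi|\le c'/4$ on this set, up to an exponentially small probability, if $\alpha_0$ is small. Thus $\Phi\ge\varphi(m^*)+3c'/4$ on the part outside the balls, while $\Phi\le\varphi(m^*)+c'/2$ within a fixed distance of every $m^*e^a$.

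For $\|z\|>6$ we have $\Phi\ge\|z\|^2/4$, so this region contributes less than the volume of the ball of radius $6$. The ratios of the volumes involved are at most $e^{CM(n)}$, and (ii) follows for small $\alpha_0$. ♦

**Choice of parameters.** Fix $q_0\in(0,m^{*2})$ with $\chi_0:=1-\beta(1-q_0)>0$. Let $\mathcal D=[m^*-\rho,m^*+\rho]\times[0,\rho^2]$. We fix $\rho<m^*/2$ so small that Proposition 3.1 applies and
$$\mathbb E\tanh\beta(m'+Z')\tanh\beta(m''+Z'')\ge q_0\tag{3.1}$$
for every centered Gaussian pair $(Z',Z'')$ with $(m',\operatorname{Var}Z')$ and $(m'',\operatorname{Var}Z'')$ in $\mathcal D$. We write $B^a=B^a_\rho$. The number $\alpha_0<1/2$ will be decreased once more in Section 7, in a way that depends only on $\beta$.

**General Assumption:** In the rest of the paper (G) holds and $\alpha\le\alpha_0$.

## 4. Cavity estimates.

Put
$$\alpha_N=M/N,\qquad\epsilon=\sqrt M/N=\alpha_NM^{-1/2}.$$
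We write $X=\mathcal O(\delta)$ if $\|X\|_{L^p}\le C_p\delta$ for every $p<\infty$, uniformly in all indices. The maximum of $M^C$ such variables is $\mathcal O(M^{1/100}\delta)$. We use four standard tools.

* *Brascamp–Lieb* [BL]. If a probability measure on a convex set has density $e^{-V}$ with $\nabla^2V\ge\lambda>0$, then $\operatorname{Var}\phi\le\lambda^{-1}\langle\|\nabla\phi\|^2\rangle$. Its use in cavity computations is taken from [BG2,BG3].
* *Convex concentration* [T2]. If $\phi$ is convex and $L$-Lipschitz on $[-1,1]^d$ and $\eta$ is a vector of independent signs, then $\mathbb P[|\phi(\eta)-\mathbb E\phi(\eta)|>t]\le Ce^{-t^2/(CL^2)}$.
* *Burkholder's inequality* [HH], in the following form. If $X$ depends on at most $4N$ rows, and for each of them $X$ is within $\mathcal O(\delta)$ of a variable not depending on that row, then $X-\mathbb EX=\mathcal O(\sqrt N\delta)$.
* *Gaussian interpolation.* If $Z_t$ is centered Gaussian with covariance $(1-t)\Sigma+t\Sigma'$, then $\frac d{dt}\mathbb E\psi(Z_t)=\frac12\sum_{j,l}(\Sigma'-\Sigma)_{jl}\,\mathbb E\,\partial_j\partial_l\psi(Z_t)$.

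A *system* is a triple $(n,V,a)$, where $a\le M(n)$ and $V\subset\mathbb N$ is such that $n-|V|$ is non-negative and bounded. It is *full* if $|V|=n$. We call
$$F=\ln\int_{B^a}e^{-\beta n\|z\|^2/2}\prod_{i\in V}\cosh\beta(\xi_i,z)\,dz,\qquad B^a\subset\mathbb R^{M(n)},$$
its free energy, and write $\langle\cdot\rangle$ for the corresponding normalized measure. Set
$$x=\langle z\rangle,\quad y=x-x_ae^a,\quad\bar z=z-x,\quad\Lambda(u)=\ln\langle e^{(u,\bar z)}\rangle,\quad U_P=\langle\|P\bar z\|^2\rangle .$$
Here $P$ is the projection on a deterministic set of coordinates, and we write $U$ if $P=1$. Vectors belonging to different systems are compared after padding with zeros.

Call a system *good* if minus the logarithm of its density has Hessian at least $cN$. Removing sites only increases this Hessian, so a system is good with probability at least $1-e^{-cN}$. The quantities in the statements below are bounded by a power of $N$. In proving $\mathcal O$-estimates for them we may therefore assume that the systems are good.

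For a good system, the Brascamp–Lieb inequality applied to all linear tilts gives $0\le\nabla^2\Lambda\le C/N$. Hence
$$0\le\Lambda(u)\le\frac{C\|u\|^2}N,\quad\|\nabla\Lambda(u)\|\le\frac{C\|u\|}N,\quad\langle(u,\bar z)^4\rangle\le\frac{C\|u\|^4}{N^2},\quad U\le C\alpha_N.\tag{4.1}$$

Let $\eta$ be a row independent of the system. For $s=\pm1$ let $\langle\cdot\rangle_s$ be the measure tilted by $e^{s\beta(\eta,z)}$. Its mean is $x^s=x+\nabla\Lambda(s\beta\eta)$.

**Lemma 4.1:**

*(i) If $D$ is a deterministic diagonal matrix of bounded norm, then $\Lambda(D\eta)=\frac12\langle\|D\bar z\|^2\rangle+\mathcal O(\epsilon)$.*

*(ii) $\|x^s-x\|=\mathcal O(\epsilon)$ and $\langle\|P\bar z\|^2\rangle_s=U_P+\mathcal O(\epsilon)$.*

*(iii) $(P\eta,x^s-x)=s\beta U_P+\mathcal O(\alpha_NM^{-1/4})$.*

*(iv) If $w$ is a function of the other rows and $\|w\|\le1$, then $(w,x^s-x)=\mathcal O(1/N)$.*

**Proof:** We condition on all rows except $\eta$.

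(i) By (4.1), $\Lambda(D\eta)$ is convex and $C\epsilon$-Lipschitz on the cube. By convex concentration it equals $\ln\mathbb E_\eta e^{\Lambda(D\eta)}+\mathcal O(\epsilon)$. Now
$$\mathbb E_\eta e^{\Lambda(D\eta)}=\langle e^\gamma\rangle,\qquad\gamma=\sum_\nu\ln\cosh(D_\nu\bar z_\nu).$$
The function $\gamma$ is bounded on $B^a$ and $\|\nabla\gamma\|\le C\|\bar z\|$. Its variance is thus at most $CU/N\le C\epsilon^2$, and $\ln\langle e^\gamma\rangle=\langle\gamma\rangle+O(\epsilon)$. Finally $\langle\gamma\rangle$ differs from $\frac12\langle\|D\bar z\|^2\rangle$ by at most $C\sum_\nu\langle\bar z_\nu^4\rangle\le C\epsilon^2$.

(ii) The first bound follows from (4.1). The second follows from the Schwarz inequality, because $\|P\bar z\|^2$ has variance at most $C\epsilon^2$ and the density of the tilt is bounded in $L^2$.

(iii) The left side is the derivative at $0$ of the convex function $t\mapsto\Lambda((s\beta+tP)\eta)$. By (i), for fixed $|t|\le1$ this function equals
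$$\tfrac12\beta^2U+(s\beta t+\tfrac12t^2)U_P+\mathcal O(\epsilon).$$
Bound the derivative by the difference quotients at $t=\pm M^{-1/4}$.

(iv) Put $\phi_\pm(\eta)=\langle(w,\bar z)_\pm e^{s\beta(\eta,\bar z)}\rangle$. As $\Lambda\ge0$, we have $|(w,x^s-x)|\le|\phi_+-\phi_-|$. Both $\phi_\pm$ are convex. On the cube, their derivatives along a unit vector $w'$ are bounded by
$$\beta\langle(w,\bar z)^4\rangle^{1/4}\langle(w',\bar z)^4\rangle^{1/4}e^{\Lambda(2s\beta\eta)/2}\le C/N.$$
So they lie within $\mathcal O(1/N)$ of their means. The difference of the means is the covariance of $(w,z)$ and $e^\gamma$, with $D=\beta$. This is at most $CN^{-1/2}\epsilon\le C/N$ in absolute value. ♦

Now add to the system a site with row $\eta$, and put $h=(\eta,x)$. The new measure is $\sum_sp_s\langle\cdot\rangle_s$, with $p_s\propto e^{s\beta h+\Lambda(s\beta\eta)}$. By (i),
$$p_s=\tfrac12(1+s\tanh\beta h)+\mathcal O(\epsilon),\qquad F^{new}=F+\tfrac12\beta^2U+\ell(h)+\mathcal O(\epsilon).\tag{4.2}$$
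Moreover, for any function $\phi$,
$$\langle\phi\tanh\beta(\eta,z)\rangle^{new}=\sum_ssp_s\langle\phi\rangle_s.\tag{4.3}$$

Let $m_n=\mathbb Ex_a$ for a full system. For two full systems $(n,V,a)$ and $(n',V',a)$ with $|V\cap V'|=l$, let
$$R_{n,n'}(l)=\mathbb E(y,y'),\qquad T_n=R_{n,n}(n).$$
By symmetry these numbers depend only on the indices shown. Clearly $(m_n,T_n)\in\mathcal D$ and $|R_{n,n'}(l)|\le\sqrt{T_nT_{n'}}$.

**Lemma 4.2:** *For any two systems $(n,V,a)$ and $(n',V',a')$,*
$$y_\nu=\mathcal O(N^{-1/2}),\qquad x_a=m_n+\mathcal O(N^{-1/2}),\qquad(y,y')=\mathbb E(y,y')+\mathcal O(\epsilon).$$
*If $a\ne a'$, then $\mathbb E(y,y')=0$. Deleting a site changes $(y,y')$ and $U_P$ by $\mathcal O(\epsilon)$.*

**Proof:** Adding a site replaces $x$ by $\sum_sp_sx^s$. By Lemma 4.1(iv) it changes each coordinate by $\mathcal O(1/N)$. Reversing pattern $\nu\neq a$ shows that $\mathbb Ey_\nu=0$. Burkholder's inequality now gives the first two estimates, and so $\|y\|=\mathcal O(\sqrt{\alpha_N})$.

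By Lemma 4.1(ii) and (iv), adding a site to one or both systems changes $(y,y')$ by
$$\mathcal O(\sqrt{\alpha_N}/N+\epsilon^2)=\mathcal O(\epsilon/\sqrt N).$$
Burkholder's inequality gives the third estimate. The claim about $U_P$ follows from Lemma 4.1(ii).

Finally let $a\ne a'$ and reverse pattern $a$. In the first system, the substitution $z_\nu\to-z_\nu$ for all $\nu\ne a$ shows that $y$ becomes $-y$. In the second system only the coordinate $a$ changes sign. As $y_a=0$, the product $(y,y')$ changes sign. ♦

We will use the following consequence. In $((\eta,y),(\eta,y'))$, replace the signs $\eta_\nu$ one at a time by standard Gaussians. For a function whose third derivatives grow at most linearly, Taylor's formula shows that the conditional expectation changes by at most
$$C\sum_\nu(|y_\nu|^3+|y'_\nu|^3)=\mathcal O(MN^{-3/2})=\mathcal O(\epsilon).\tag{4.4}$$

For a centered Gaussian pair $(Z,Z')$ with variances $T_n,T_{n'}$ and covariance $R$, define
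$$\begin{aligned}Q_{n,n'}(R)&=\mathbb E\tanh\beta(m_n+Z)\tanh\beta(m_{n'}+Z'),\\ \Psi_{n,n'}(R)&=\operatorname{Cov}\big(\ell(m_n+Z),\ell(m_{n'}+Z')\big)=\beta^2\int_0^RQ_{n,n'}(R')\,dR' .\end{aligned}\tag{4.5}$$
The last equality follows by Gaussian interpolation.

## 5. The leading pattern and its local fields.

Let $F_n^a$ be the free energy of $(n,\{1,\dots,n\},a)$. The *leader* $a_n$ is the smallest index that maximizes it. Note that $\mathbb EF^a_n$ does not depend on $a$. Let $\mathcal F_i$ be generated by the first $i$ rows, and put
$$d_i(a,n)=\mathbb E[F^a_n|\mathcal F_i]-\mathbb E[F^a_n|\mathcal F_{i-1}].$$

**Lemma 5.1:** *For $i\le n\le n'$ we have $d_i(a,n)=\mathcal O(\sqrt{\alpha_N})$ and*
$$\mathbb E[d_i(a,n)d_i(a',n')|\mathcal F_{i-1}]=\delta_{aa'}\Psi_{n,n'}(R_{n,n'}(i))+\mathcal O(\epsilon).$$

**Proof:** Write $\mathbb E_i$ and $\operatorname{Cov}_i$ for integration over $\eta=\xi_i$ alone. Let $F=F^a_n$. Let $F'$ belong to the full system $(n',V',a')$, where $V'$ consists of $1,\dots,i$ and of sites larger than $2N$. Then
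$$d_i(a,n)=\mathbb E[F-\mathbb E_iF|\mathcal F_i],\qquad d_i(a',n')=\mathbb E[F'-\mathbb E_iF'|\mathcal F_i].$$
The two systems are independent given $\mathcal F_i$. So the conditional expectation in the lemma equals $\mathbb E[\operatorname{Cov}_i(F,F')|\mathcal F_{i-1}]$.

Let $x,x'$ be the means with site $i$ deleted, and put $h=(\eta,x)$, $h'=(\eta,x')$. Since $\ell$ is even, $\ell(h)=\ell(x_a)+\mathcal O(\sqrt{\alpha_N})$. By (4.2) this proves the first claim, and also
$$\operatorname{Cov}_i(F,F')=\operatorname{Cov}_i(\ell(h),\ell(h'))+\mathcal O(\epsilon).$$

Suppose $a=a'$. By evenness we may set $\eta_a=1$. By (4.4) we may make the other signs Gaussian. By Lemma 4.2 and interpolation we may then replace the variances and the covariance by $T_n$, $T_{n'}$ and $R_{n,n'}(i)$. Each step costs $\mathcal O(\epsilon)$. The derivatives of the resulting expression in $x_a$ and $x_a'$ are covariances of Lipschitz functions of $Z$ and $Z'$, hence bounded by $C\alpha_N$. Replacing $x_a,x'_a$ by $m_n,m_{n'}$ thus costs $\mathcal O(\alpha_NN^{-1/2})=\mathcal O(\epsilon)$.

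Suppose $a\neq a'$. Delete coordinate $a'$ from $y$ and coordinate $a$ from $y'$. By the Schwarz inequality this changes the covariance by $\mathcal O(N^{-1/2}\sqrt{\alpha_N})=\mathcal O(\epsilon)$. Make all signs except $\eta_a,\eta_{a'}$ Gaussian. By Lemma 4.2 the two Gaussian sums have covariance $\mathcal O(\epsilon)$. Replacing it by zero costs $\mathcal O(\epsilon)$ and makes $h$ and $h'$ independent. ♦

From now on $\Gamma(n,n')$ is the correlation coefficient of $F^1_n$ and $F^1_{n'}$.

If $X\in L^2$ is symmetric in the first $n'$ rows, then for $n\le n'$
$$\operatorname{Var}\mathbb E[X|\mathcal F_n]\le\frac n{n'}\operatorname{Var}X.\tag{5.1}$$
This is classical (cf. [ES]). In the Hoeffding decomposition of $\mathbb E[X|\mathcal F_{n'}]$, the conditioning keeps the fraction $\binom nd/\binom{n'}d\le n/n'$ of the variance of order $d\ge1$. In particular $\Gamma(n,n')\le\sqrt{n/n'}$, so Lemma 2.1 applies. The other facts we need are proven in Section 7.

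**Proposition 5.2:** *Let $n\le n'$.*

*(i) $(m_n,T_n)\to(m,\alpha r)$, and $cM\le\operatorname{Var}F^1_n\le CM$.*

*(ii) If $\alpha=0$, then $\Gamma(n,n')\ge(n/n')^{3/2}-o(1)$.*

*(iii) In the setting of Theorem 1.2, $\tau>0$. If $n/n'\to1$, then $R_{n,n'}(n)\to\alpha r$ and*
$$1-\Gamma(n,n')=\frac{1+o(1)}{4\tau}\Big(1-\frac n{n'}\Big)+O(N^{-1/4}).$$

For a smooth function $\psi$ let
$$|\psi|_p=\sup_x\sum_{j_1,\dots,j_p}|\partial_{j_1}\cdots\partial_{j_p}\psi(x)|.$$
The next proof combines Lindeberg's method with a smoothed maximum, as in [C,CCK].

**Proposition 5.3:** *For any $k\le3\ln M$ volumes $n_j$, not necessarily distinct, the laws of $(a_{n_j})_j$ and $(\hat a_{n_j})_j$ are within $M^{-1/11}$ in total variation. For each $n$, with probability at least $1-M^{-1/11}$,*
$$F_n^{a_n}-\max_{a\ne a_n}F_n^a\ge M^{2/5}.\tag{5.2}$$

**Proof:** Index vectors by the pairs $(j,a)$ with $a\le M(n_j)$. Let
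$$X=(F^a_{n_j}-\mathbb EF^a_{n_j})=\sum_{i\le2N}d_i,\qquad\hat X=\big((\operatorname{Var}F^1_{n_j})^{1/2}G^a_{n_j}\big).$$
We can write $\hat X=\sum_i\hat d_i$, where the $\hat d_i$ are independent centered Gaussian vectors, independent of $\xi$, with covariances $\delta_{aa'}\mathbb E[d_i(1,n_j)d_i(1,n_l)]$.

Compare $\psi(S_i+d_i)$ with $\psi(S_i+\hat d_i)$, where $S_i=\sum_{l<i}d_l+\sum_{l>i}\hat d_l$. Expand both to second order about $S_i$, and condition on $\mathcal F_{i-1}$ and $(\hat d_l)_{l>i}$. The linear terms vanish. By Lemma 5.1 the second moments agree up to $\mathcal O(\epsilon)$ in each entry. Summing over $i$,
$$\begin{aligned}|\mathbb E\psi(X)-\mathbb E\psi(\hat X)|&\le CN\big(|\psi|_2M^{0.01}\epsilon+|\psi|_3M^{0.03}\alpha_N^{3/2}\big)\\&\le C\big(|\psi|_2M^{0.51}+|\psi|_3M^{1.03}\big).\end{aligned}\tag{5.3}$$

Let $\lambda=M^{-2/5}$. Given $X$, draw independent indices $b_1,\dots,b_k$ with probabilities $p_j(a)\propto e^{\lambda X_{j,a}}$. For $|\phi|\le1$ let $\psi(X)$ be the mean of $\phi(b_1,\dots,b_k)$. A derivative of $\psi$ of order $p\le3$ is $\lambda^p$ times a joint cumulant of $\phi$ and $p$ of the indicators $1_{\{b_j=a\}}$. All these indicators sum to $k$, so expanding the cumulants in moments gives $|\psi|_p\le C(k\lambda)^p$. By (5.3), the laws of $(b_j)$ in the two models are within $M^{-1/7}$ in total variation.

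It remains to remove the smoothing. For $L$ independent standard Gaussians with maximum $Z$, a shift of the variable of integration shows that the gap between the two largest exceeds $s$ with probability
$$\mathbb Ee^{-sZ-s^2/2}\ge1-s\sqrt{2\ln L}-s^2/2 .$$
Take $s=2\lambda^{-1}(\operatorname{Var}F^1_{n_j})^{-1/2}\ln M$. In the Gaussian model this gives
$$\mathbb E[1-\max_ap_j(a)]\le CM^{-1/10}\ln^2M.\tag{5.4}$$
For any probability vector, $1-\max p\le1-\sum p^2\le2(1-\max p)$. The middle quantity is the probability that two independent draws differ. So the comparison above, used with two equal volumes, yields (5.4) in the Hopfield model too.

In both models, therefore, all $b_j$ equal the leaders except with probability $CM^{-1/10}\ln^3M$. This proves the first claim. The second follows from (5.4), since $\max_ap_j(a)\ge3/4$ implies (5.2). ♦

We turn to the spins. Fix $K$. A tilde will refer to the *reduced* systems $(n,\{K+1,\dots,n\},a)$, and $\tilde a_n$ is their leader. Define
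$$h_n=\big((\xi_i,\tilde x_n^{\tilde a_n})\big)_{i\le K}\in\mathbb R^K .$$

**Lemma 5.4:** *With probability at least $1-2M^{-1/11}$, we have $\tilde a_n=a_n$, and the law of $(\sigma_i)_{i\le K}$ under $\mu_n$ is within $M^{-1/4}$ of $\bar\pi_{h_n}$ in total variation.*

**Proof:** For each $a$, put $h^a_i=(\xi_i,\tilde x^a_n)$. Then
$$e^{F^a_n-\tilde F^a_n}=2^{-K}\sum_{s\in\{-1,1\}^K}\exp\Big(\beta\sum_{i\le K}s_ih^a_i+\tilde\Lambda\Big(\beta\sum_{i\le K}s_i\xi_i\Big)\Big).\tag{5.5}$$
By (4.1), $\max_a|F^a_n-\tilde F^a_n|=\mathcal O(M^{1/100})$. Together with (5.2) this gives $\tilde a_n=a_n$.

The terms in (5.5) are proportional to the probabilities of $(\sigma_i)_{i\le K}=s$, given $z\in B^a$. The term $\tilde\Lambda(\cdots)$ is a convex $C\epsilon$-Lipschitz function of the first $K$ rows, and its mean over these rows does not depend on $s$. So this conditional law is $\pi_{h^a}$ up to $\mathcal O(M^{1/100}\epsilon)=\mathcal O(M^{-0.49})$, simultaneously for all $a$.

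The ball $-B^a$ has the same weight and the reversed spins. By Proposition 3.1(ii) and (5.2), the weight outside $\pm B^{a_n}$ is at most $e^{-cN}+3Me^{-M^{2/5}}$. Markov's inequality completes the proof. ♦

Let $\eta^a_i$ be symmetric signs, and let $Z^a_i(\cdot)$ be centered Gaussian processes with covariance $R_{n,n'}(n\wedge n')$. This is a covariance because it is the mean of a Gram matrix. Take all of them independent of each other and of $\xi$. Put
$$h^*_n=\big(m_n\eta_i^{\tilde a_n}+Z_i^{\tilde a_n}(n)\big)_{i\le K}.$$
Let $\mathcal B$ be generated by the $\xi^\nu_i$ with $i>K$ or $\nu\le K$. The reduced systems are $\mathcal B$-measurable.

**Lemma 5.5:** *Let $k\le3\ln M$, and let $|\psi|_p\le C$ for $0\le p\le3$. Then*
$$\mathbb E\,\big|\mathbb E[\psi(h_{n_1},\dots,h_{n_k})-\psi(h^*_{n_1},\dots,h^*_{n_k})\,|\,\mathcal B]\big|\le CM^{-1/12}.$$

**Proof:** By Proposition 5.3 and Lemma 5.4, all $\tilde a_{n_j}$ exceed $K$ outside an event in $\mathcal B$ of probability at most $M^{-1/12}$. We discard this event. Let $\Delta$ be the maximum of
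$$|\tilde y_\nu|,\qquad|\tilde x_a-m_n|,\qquad|(\tilde y,\tilde y')-\delta_{aa'}R_{n,n'}(n\wedge n')|$$
over all $\nu$ and all reduced systems with volumes among the $n_j$. By Lemma 4.2, $\Delta=\mathcal O(M^{-0.49})$.

Condition on $\mathcal B$. Replace the leading coordinate of each of the $k$ mean vectors by $m_{n_j}$, and delete the coordinates $1,\dots,K,\tilde a_{n_1},\dots,\tilde a_{n_k}$ from each $\tilde y$. This costs $Ck\Delta$. Next replace the signs that multiply the remaining coordinates by Gaussians, at cost $CM\Delta^3$. Finally interpolate their covariances to those of the $Z_i^a$, at cost $C(\Delta+k\Delta^2)$. The result has the conditional law of $(h^*_{n_j})_j$, and the expected total cost is $O(M^{-0.4})$. ♦

## 6. The convergence of the metastates.

**The Aizenman–Wehr metastate.** Let $f$ be a test function and let $K$ be large. Lemmata 5.4 and 5.5 with $k=1$, and Proposition 5.2(i), give $\mathbb E[f(\mu_N)|\mathcal B]\to\kappa(f)$ in $L^1$. Every cylinder function of $\xi$ is $\mathcal B$-measurable for large $K$. Hence the law of $(\xi,\mu_N)$ tends to $\mathbb P\otimes\kappa$.

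**Proof of Theorem 1.2:** We may assume that the times are distinct and include $0$. By Proposition 5.2(iii), Lemma 2.3 applies to $n_j=n(t_j)$. By Proposition 5.3 and Lemma 5.4, the partition according to $(\tilde a_{n_j})$ then converges in law to the partition according to $(J(t_j))$.

Given $\mathcal B$, the fields $h^*_{n_j}$ belonging to different blocks are independent. Within a block they coincide in the limit, since $m_n\to m$ and $T_n+T_{n'}-2R_{n,n'}(n)\to0$. Each of them converges in law to $(m\eta_i+\sqrt{\alpha r}\,g_i)_{i\le K}$.

Apply Lemmata 5.4 and 5.5 to $\psi=\prod_j\hat f_j(h_{n_j})$, for test functions $f_j$. This gives the stated limit for $(\mu_{n_j})_j$. The partition is independent of the first $K$ rows, and $K$ is arbitrary. So the convergence holds jointly with $\xi$, with an independent limit. ♦

For the empirical metastate we need a quantitative bound on a single window.

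**Proposition 6.1:** *For each test function $f$ and each $\delta\in(0,1/4)$ there is $c>0$ such that, for large $N$,*
$$\mathbb P\Big[\Big|\frac1{|W_N|}\sum_{n\in W_N}f(\mu_n)-\kappa(f)\Big|>10\delta\Big]\le M^{-c}.$$

**Proof:** Take $k$ from Lemma 2.1. Up to fewer than $k$ points, $W_N$ is a disjoint union of arithmetic progressions of length $k$ and step $\lfloor|W_N|/k\rfloor\ge\delta N/(2k)$. Fix one of them, $n_1,\dots,n_k$. By Lemma 2.1, Proposition 5.3 and Lemma 5.4, the $\tilde a_{n_j}$ take at least $(1-2\delta)k$ values, except with probability $M^{-c}$.

On this event, condition on $\mathcal B$ and select one index $j$ for each value. The selected variables $\hat f(h^*_{n_j})$ are independent, with means $\kappa(f)+o(1)$. The other indices contribute at most $4\delta$ to
$$Y(h^*)=\frac1k\sum_j\big(\hat f(h^*_{n_j})-\kappa(f)\big).$$
By Hoeffding's inequality, $|Y(h^*)|\le6\delta$ except with probability $2e^{-\delta^2k/2}$.

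Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $0$ on $[-6\delta,6\delta]$ and to $1$ outside $[-7\delta,7\delta]$. Then $\psi=\vartheta\circ Y$ satisfies $|\psi|_p\le C$ for $p\le3$, uniformly in $k$. By Lemmata 5.5 and 5.4, the average of $f(\mu_{n_j})$ is within $8\delta$ of $\kappa(f)$, except with probability $M^{-c}$.

By Markov's inequality, the fraction of progressions for which this fails is at most $\delta/2$, except with probability $CM^{-c}$. The claim follows after decreasing $c$. ♦

**Proof of Theorem 1.1(i) and (ii):** Let $N_{l+1}=N_l+\lceil\delta N_l\rceil$. The windows $W_{N_l}$ partition the integers above $N_1$. In $\kappa^{em}_N(f)-\kappa(f)$, the initial segment and the last, incomplete window contribute at most $2\delta+o(1)$. Proposition 6.1 therefore gives
$$\limsup_N\mathbb E|\kappa^{em}_N(f)-\kappa(f)|\le12\delta .$$
This completes the proof of (i).

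Under the hypothesis of (ii), $M(N_l)\ge l^{2/c}$ for large $l$, because $\ln N_l$ is of order $l$. By the Borel–Cantelli lemma, almost surely only finitely many windows are exceptional. Then $\limsup|\kappa^{em}_N(f)-\kappa(f)|\le12\delta$. Let $\delta\downarrow0$ along a sequence and let $f$ run through a countable determining family. ♦

**Proof of Theorem 1.1(iii):** The hypothesis forces $\alpha=0$. Choose $b\in(0,1/22)$ with
$$\liminf\frac{\ln M(N)}{\ln\ln N}<\frac1{4b},\tag{6.1}$$
and take $\delta$ from Lemma 2.2, which applies by Proposition 5.2(ii). Let $A_N$ be the event that one pattern is the leader for more than half of the volumes in $W_N$.

*Step 1: $\mathbb P[A_N]\ge M^{-b}$.* Draw $k=\lfloor3\ln M\rfloor$ independent uniform volumes from $W_N$. By Lemma 2.2 and Proposition 5.3, they share a leader with probability at least $M^{-b/2}-M^{-1/11}$. If $A_N$ fails, the conditional probability of this given $\xi$ is at most $2^{1-k}\le4M^{-2}$. The bound follows.

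*Step 2: many windows with comparable $M$.* Let $s_j=\min\{n:M(n)\ge2^j\}$. If $\ln(s_{j+1}/s_j)\le2^{4bj}$ for all large $j$, then $\ln n\le CM(n)^{4b}$ for large $n$, contrary to (6.1). So the opposite inequality holds for infinitely many $j$. For such a $j$, taken large, put
$$\bar M=2^j,\qquad L=\lceil\bar M^{2b}\rceil,\qquad N_l=s_j\bar M^{2l}\quad(1\le l\le L).$$
Then $2N_L<s_{j+1}$, so $\bar M\le M(N_l)<2\bar M$ and $\alpha_{N_l}\le2/\bar M$.

The event $A_{N_l}$ belongs to $\mathcal F_{2N_l}$ and is symmetric in the first $N_l$ rows. By (5.1), for $l\ge2$,
$$\mathbb E\big|\mathbb P[A_{N_l}|\mathcal F_{2N_{l-1}}]-\mathbb P[A_{N_l}]\big|\le2/\bar M.$$
By induction on $l$ and Step 1, the probability that none of the $A_{N_l}$ occurs is at most
$$\exp\big(-L(2\bar M)^{-b}\big)+2L/\bar M,$$
which tends to zero.

*Step 3: the empirical metastate detects $A_{N_l}$.* Fix $K$ with $2^{1-K}<\delta/5$. As $\eta$ varies, the marginal of $\bar\pi_{m^*\eta}$ on the first $K$ sites takes $2^{K-1}$ distinct values. Take disjoint closed neighborhoods of these values, and let $O_1,\dots,O_{2^{K-1}}$ be their preimages among the measures on $\mathcal S$. Since $\alpha=0$, each $O_p$ has $\kappa$-measure $2^{1-K}$.

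Let $n\in W_{N_l}$. Lemma 4.2 gives
$$h_{n,i}=m_n\xi_i^{\tilde a_n}+\mathcal O(\bar M^{-0.49}),$$
and $m_n\to m^*$. So by Lemma 5.4, $\mu_n$ lies in the set $O_p$ determined by $\pm(\xi_i^{a_n})_{i\le K}$, except with probability $3\bar M^{-1/11}$. By Markov's inequality this holds for at least three quarters of the volumes in each of the $L$ windows, except with probability $12L\bar M^{-1/11}\to0$.

Combine this with Step 2. With probability tending to one along our sequence of $j$, there are $l$ and $p$ such that $\mu_n\in O_p$ for at least a quarter of the volumes in $W_{N_l}$. At the end $N'$ of that window, $\kappa^{em}_{N'}(O_p)\ge\delta/5$.

By Fatou's lemma this happens almost surely for infinitely many $j$, and hence infinitely often with the same $p$. Since $O_p$ is closed and $\kappa(O_p)<\delta/5$, almost surely $\kappa^{em}_N$ does not converge to $\kappa$. By (i), a deterministic subsequence converges to $\kappa$ almost surely, so no other limit is possible. ♦

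## 7. The replica symmetric equations for two volumes.

It remains to prove Proposition 5.2. We use only Sections 3 and 4 and Lemma 5.1. The computation adapts that of [PST,T1,BG3] to two systems that share part of their sites. Put
$$\chi_n=1-\beta\big(1-Q_{n,n}(T_n)\big).$$
By (3.1), $\chi_0\le\chi_n\le1$.

**Lemma 7.1:** *For $l\le n\le n'$ and $R=R_{n,n'}(l)$,*
$$m_n=\mathbb E\tanh\beta(m_n+\sqrt{T_n}\,g)+O(N^{-1/2}),\tag{7.1}$$
$$\chi_n\chi_{n'}R=\frac{lM(n)}{nn'}\,Q_{n,n'}(R)+O(\alpha_NM^{-1/4}).\tag{7.2}$$

**Proof:** Consider a full system and put $t_i=\tanh\beta(\xi_i,z)$. Integrate by parts in $z$, using a smooth cutoff supported in $B^a$ and equal to one on $B^a_{\rho/2}$. By Proposition 3.1(ii), up to errors $\mathcal O(N^{-10})$,
$$x=\frac1n\sum_{i\in V}\xi_i\langle t_i\rangle,\qquad\frac{M(n)}{\beta n}=U-\frac1n\sum_{i\in V}\langle(\xi_i,\bar z)t_i\rangle .\tag{7.3}$$

Fix $i\in V$. Mark the system without site $i$ by $\circ$, let $x^s$ be its tilted means, and put $h=(\xi_i,x^\circ)$. By (4.2), (4.3) and Lemma 4.1(iii), $\langle t_i\rangle=\tanh\beta h+\mathcal O(\epsilon)$ and
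$$\begin{aligned}\langle(\xi_i,\bar z)t_i\rangle&=\sum_sp_s(s-\langle t_i\rangle)(\xi_i,x^s-x^\circ)\\&=\beta U^\circ(1-\tanh^2\beta h)+\mathcal O(\alpha_NM^{-1/4}).\end{aligned}$$
By (4.4), Lemma 4.2 and interpolation, in $\mathbb E_i$-averages of these bounded smooth functions we may replace $\xi_i^ah$ by $m_n+\sqrt{T_n}\,g$, with error $\mathcal O(N^{-1/2})$. The $a$-th coordinate of the first identity in (7.3) now gives (7.1). The second identity gives
$$\beta\chi_n\mathbb EU=M(n)/n+O(\alpha_NM^{-1/4}).\tag{7.4}$$

Take a second full system $(n',V',a)$ with $|V\cap V'|=l$. Let $P$ project on $\{1,\dots,M(n)\}\setminus\{a\}$. By (7.3),
$$(y,y')=\frac1n\sum_{i\in V}\langle t_i\rangle(P\xi_i,x')+\mathcal O(N^{-10}).$$
With $h'=(\xi_i,x'^\circ)$, Lemma 4.1(iii) and (4.2) give
$$(P\xi_i,x')=(P\xi_i,y'^\circ)+1_{\{i\in V'\}}\,\beta U'^\circ_P\tanh\beta h'+\mathcal O(\alpha_NM^{-1/4}).\tag{7.5}$$

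For $\nu\ne a$, Taylor's formula gives
$$\mathbb E_i[\xi_i^\nu\tanh\beta h]=\beta y^\circ_\nu\,\mathbb E_i[1-\tanh^2\beta h]+O\big((y_\nu^\circ)^2\big).$$
So the first term of (7.5) contributes $(1-\chi_n)R+O(\epsilon)$ to $\mathbb E(y,y')$.

By the same Gaussian replacement, now for the pair $(h,h')$, the second term contributes
$$\frac ln\,\beta\,\mathbb EU'_P\;Q_{n,n'}(R)+O(\epsilon).$$
The coordinates other than $a$ are exchangeable, so $\mathbb EU'_P=\frac{M(n)}{M(n')}\mathbb EU'+O(1/N)$. Inserting (7.4) for the second system gives (7.2). ♦

**Proof of Proposition 5.2:** For $(m',T)\in\mathcal D$ let $q'=\mathbb E\tanh^2\beta(m'+\sqrt Tg)$, and consider the map
$$(m',T)\mapsto\Big(\mathbb E\tanh\beta(m'+\sqrt Tg),\ \frac{\alpha q'}{(1-\beta+\beta q')^2}\Big).$$
Its first component has $m'$-derivative in $[0,1-\chi_0]$ and $T$-derivative bounded by some $C_0$. Its second component has derivatives bounded by $C_0\alpha$. Here $C_0$ depends only on $\beta$. For small $\alpha_0$ the map therefore has Lipschitz constant less than one in the norm $|m'|+2C_0|T|$. We also require $\alpha_0\beta^2\le\chi_0^2/2$.

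By Lemma 7.1 with $l=n=n'$, the point $(m_n,T_n)\in\mathcal D$ is a fixed point up to an error $O(M^{-1/4}+|M(n)/n-\alpha|)$. By compactness there is an exact fixed point in $\mathcal D$. It is unique, and it is the solution $(m,\alpha r)$ of (1.2). The distance from $(m_n,T_n)$ to it is of the same order as the error.

Summing Lemma 5.1 over $i$ gives
$$\operatorname{Cov}(F^1_n,F^1_{n'})=\sum_{l\le n}\Psi_{n,n'}(R_{n,n'}(l))+O(\sqrt M).\tag{7.6}$$
By (3.1) and (4.5), both $Q_{n,n'}(R)$ and $\Psi_{n,n'}(R)/(\beta^2R)$ lie in $[q_0,1]$. Hence (7.2) and (7.6) show that $\operatorname{Var}F^1_n$ is of order $M$. This proves (i).

Put $\chi=1-\beta+\beta q$. If $\alpha=0$, then $Q_{n,n'}\to m^{*2}$ uniformly, and
$$\operatorname{Cov}(F^1_n,F^1_{n'})=\frac{\beta^2m^{*4}}{2\chi^2}\,M(n)\,\frac n{n'}+o(M).$$
Thus $\Gamma(n,n')=\frac n{n'}\sqrt{M(n)/M(n')}+o(1)$, and (G) gives (ii).

Finally let $M(n)=\lfloor\alpha n\rfloor$ with $\alpha>0$. Define $Q$ and $\Psi$ by (4.5), with both means equal to $m$ and both variances equal to $\alpha r$. Then $q_0\le Q\le q$ and $|Q'|\le\beta^2$. For $t\in[0,1]$ the map $R\mapsto t\alpha Q(R)/\chi^2$ sends $[-\alpha r,\alpha r]$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $R(t)$ is smooth and increasing, with $R(0)=0$ and $R(1)=\alpha r$.

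We have $(m_n,T_n)=(m,\alpha r)+O(N^{-1/4})$. So projecting $R_{n,n'}(l)$ onto $[-\alpha r,\alpha r]$ moves it by $O(N^{-1/4})$. By (7.2) and interpolation, the projected point solves the fixed point equation for $t=l/n'$ up to $O(N^{-1/4})$. Therefore
$$R_{n,n'}(l)=R(l/n')+O(N^{-1/4}),$$
which gives the claim about $R_{n,n'}(n)$. By (7.6),
$$\operatorname{Cov}(F^1_n,F^1_{n'})=n'\,I(n/n')+O(N^{3/4}),\qquad I(s)=\int_0^s\Psi(R(t))\,dt .$$
Since $\Psi'=\beta^2Q$ and $tQ(R(t))=\chi^2R(t)/\alpha$, integration by parts gives
$$I(1)=\Psi(\alpha r)-\frac{\beta^2\chi^2}\alpha\int_0^{\alpha r}R\,dR=v-\tfrac12\alpha\beta^2qr .$$
This is positive by (i), so $\tau>0$. With $s=n/n'$ we obtain
$$\Gamma(n,n')=\frac{I(s)}{\sqrt s\,I(1)}+O(N^{-1/4}).$$
The derivative of the main term at $s=1$ is $v/I(1)-1/2=1/(4\tau)$. This proves (iii). ♦

## References

[ABC] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, "Free energy of the Hopfield model", arXiv:2611.03306 (2026).

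[AGS] D.J. Amit, H. Gutfreund and H. Sompolinsky, "Statistical mechanics of neural networks near saturation", Ann. Phys. **173**, 30–67 (1987).

[AW] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions", Commun. Math. Phys. **130**, 489–528 (1990).

[BEN] A. Bovier, A.C.D. van Enter and B. Niederhauser, "Stochastic symmetry-breaking in a Gaussian Hopfield model", J. Stat. Phys. **95**, 181–213 (1999).

[BG1] A. Bovier and V. Gayrard, "The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution", Probab. Theory Relat. Fields **107**, 61–98 (1997).

[BG2] A. Bovier and V. Gayrard, "Hopfield models as generalized random mean field models", arXiv:cond-mat/9607103 (1996).

[BG3] A. Bovier and V. Gayrard, "Metastates in the Hopfield model in the replica symmetric regime", arXiv:cond-mat/9706080 (1997).

[BL] H.J. Brascamp and E.H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", J. Funct. Anal. **22**, 366–389 (1976).

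[BM] A. Bovier and D.M. Mason, "Extreme value behavior in the Hopfield model", Ann. Appl. Probab. **11**, 91–120 (2001).

[BR] B.M. Brown and S.I. Resnick, "Extreme values of independent stochastic processes", J. Appl. Probab. **14**, 732–739 (1977).

[C] S. Chatterjee, "A generalization of the Lindeberg principle", Ann. Probab. **34**, 2061–2076 (2006).

[CCK] V. Chernozhukov, D. Chetverikov and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors", Ann. Statist. **41**, 2786–2819 (2013).

[ES] B. Efron and C. Stein, "The jackknife estimate of variance", Ann. Statist. **9**, 586–596 (1981).

[HH] P. Hall and C.C. Heyde, "Martingale limit theory and its application", Academic Press, New York (1980).

[Ho] J.J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities", Proc. Natl. Acad. Sci. USA **79**, 2554–2558 (1982).

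[HR] J. Hüsler and R.-D. Reiss, "Maxima of normal random vectors: between independence and complete dependence", Statist. Probab. Lett. **7**, 283–286 (1989).

[K1] Ch. Külske, "Metastates in disordered mean-field models: random field and Hopfield models", J. Stat. Phys. **88**, 1257–1293 (1997).

[K2] Ch. Külske, "Metastates in disordered mean-field models II: the superstates", J. Stat. Phys. **91**, 155–176 (1998).

[KK] K. Koskinen and Ch. Külske, "$d$-dimensional spherical ferromagnets in random fields: metastates, continuous symmetry breaking, and spin-glass features", arXiv:2505.16843 (2025).

[NS] C.M. Newman and D.L. Stein, "Metastate approach to thermodynamic chaos", Phys. Rev. E **55**, 5194–5211 (1997).

[PST] L. Pastur, M. Shcherbina and B. Tirozzi, "The replica-symmetric solution without replica trick for the Hopfield model", J. Stat. Phys. **74**, 1161–1183 (1994).

[T1] M. Talagrand, "Rigorous results for the Hopfield model with many patterns", Probab. Theory Relat. Fields **110**, 177–276 (1998).

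[T2] M. Talagrand, "A new look at independence", Ann. Probab. **24**, 1–34 (1996).

[V] R. Vershynin, "High-dimensional probability", Cambridge University Press (2018).
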